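\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{On the Regret Bounds Attainable at Many Horizons
in Prediction with Expert Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

The subject of this note is the set of regret bounds that one forecaster
can guarantee at many horizons simultaneously.
The protocol and notation are those of~\cite[Chapter~2]{CBL}.
Exponential weights with a decreasing learning rate keep the regret
$R_n=\widehat L_n-\min_iL_{i,n}$ at most $\sqrt{n\ln N}$ for
all~$n$~\cite{Chernov,CZ}.
Cai et al.~\cite{Cai} recently lowered this to $\sqrt{n(\ln N+g)/2}$
with $g=O(\sqrt{\ln N\ln\ln N})$.
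Here we let $g$ depend on~$n$ and determine, up to an additive constant
and under a growth condition, all $g$ for which such a bound is possible.
Theorem~\ref{thm:bound} gives a family of bounds,
and Theorem~\ref{thm:all} shows that no forecaster does better than
this family. As a consequence, we find the price of knowing the horizon
only up to a given factor.

Throughout, $N\ge3$, $\Lambda=\ln N$, and the loss function $\ell$
takes values in $[0,1]$ and is convex in the prediction.
The letters $c$ and $C$ stand for positive absolute constants that may
change from line to line. The constants in $O(1)$ and $\asymp$ are
absolute as well.

\begin{theorem}\label{thm:bound}
Let $\mu$ be a nonzero measure on $(0,\infty)$ such that
$\int\min(\eta,1/\eta)\,\mu(d\eta)<\infty$.
There is a forecaster which guarantees, for all $n\ge1$,
\begin{multline}\label{eq:bound}
R_n\le\max_{x\ge0}\left\{x-\frac1N\int e^{-\eta^2n/8}\,
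 \frac{\cosh(\eta x)-1}{\eta}\,\mu(d\eta)\right\}\\
 +\int\frac{1-e^{-\eta^2n/8}}{\eta}\,\mu(d\eta)\,.
\end{multline}
In particular, let $H(h)=\sum_{k\ge1}\frac{h^k}{(2k-1)\,k!}$ and
define $h_N>0$ by $H(h_N)=N$. Then for a suitable $\mu$ we have
$R_n\le\sqrt{nh_N/2}$ for all $n\ge1$.
\end{theorem}
\begin{proof}
Put $x_+=\max(x,0)$ and
$$
\phi_t(x)=\frac1N\int\frac{e^{-\eta^2t/8}\cosh(\eta x_+)-1}{\eta}\,\mu(d\eta)\,.
$$
For $t\ge1$ this function is finite, convex and nondecreasing.
If a random variable $\xi$ has mean zero and lies in an interval of
length~$1$, then
\begin{equation}\label{eq:super}
\E\phi_t(x+\xi)\le\phi_{t-1}(x)\,.
\end{equation}
Indeed, for $x\ge0$ this follows from $\cosh(\eta z_+)\le\cosh(\eta z)$
and the Hoeffding inequality $\E e^{\pm\eta\xi}\le e^{\eta^2/8}$
(\cite[Lemma~A.1]{CBL}). The case $x<0$ reduces to $x=0$ by monotonicity.

At step $t$, consider $\psi(a)=\sum_i\phi_t(a-L_{i,t-1})-a$.
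This function is convex and tends to $+\infty$ in both directions,
so there is $a_t$ with $\psi(a_t)=\psi(a_t-1)$. Then the weights
$$
w_i=\phi_t(a_t-L_{i,t-1})-\phi_t(a_t-1-L_{i,t-1})
$$
are nonnegative and sum to~$1$, and we predict
$\widehat p_t=\sum_iw_if_{i,t}$. Convexity of $\ell$ and $\phi_t$ gives
$$
\ell(\widehat p_t,y_t)+\sum_i\phi_t(a_t-L_{i,t})-a_t\le\psi(a_t)\,.
$$
Given any real $a$, let $\theta=a_t-a$ if this number is in $[0,1]$,
and $\theta=0$ otherwise. By convexity of $\psi$ and~\eqref{eq:super},
$$
\psi(a_t)\le(1-\theta)\psi(a+\theta)+\theta\psi(a+\theta-1)
\le\sum_i\phi_{t-1}(a-L_{i,t-1})-a\,.
$$
Thus $\widehat L_t+\inf_a\{\sum_i\phi_t(a-L_{i,t})-a\}$ does not increase
with~$t$. For $t=0$ it is at most $N\phi_0(0)=0$.
Since $\phi_n\ge\phi_n(0)$, we obtain for every~$i$
$$
\widehat L_n-L_{i,n}\le\sup_x\{x-\phi_n(x)\}-(N-1)\phi_n(0)\,,
$$
which is~\eqref{eq:bound}.

For $\mu(d\eta)=\alpha\,d\eta/\eta$, termwise integration of the series
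for $\cosh$ turns the right-hand side of~\eqref{eq:bound} into
$$
\max_{x\ge0}\left\{x-\alpha\sqrt{\pi n/8}\,
 \bigl(H(2x^2/n)/N-1\bigr)\right\}.
$$
The expression in braces is $\sqrt n$ times a concave function of
$x/\sqrt n$. Choose $\alpha$ so that the derivative of this function
vanishes at $\sqrt{h_N/2}$.
\end{proof}

Other measures $\mu$ lower the bound at some horizons and raise it at
others. To describe the trade-off, fix an integer $t_0\ge1$ and
$d\in\{1,2,\ldots,\infty\}$, and put $t_j=16^jt_0$.
A sequence of reals $g_j\ge-\Lambda$, $0\le j<d$, is called
\emph{attainable} if for every loss function as above some forecaster
guarantees
$$
R_n\le\sqrt{\frac n2\,(\ln N+g_j)}
\qquad\text{whenever }0\le j<d\text{ and }t_j\le n\le t_{j+1}\,.
$$
For integer $r$ let $\kappa_r=\min(4^r,\Lambda4^{-r})$.
For $m$ in the cube $\mathcal M=[\Lambda^{-1/2},1]^d$ let
$$
G_j(m)=\ln\frac{\sqrt\Lambda}{m_j}+\sum_{0\le k<d}\kappa_{k-j}m_k\,.
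$$
With $D=\lceil\log_{16}\Lambda\rceil$ we have
\begin{equation}\label{eq:kappa}
4^{D-2-|r-D|}\le\kappa_r\le4^{D-|r-D|}\,,
\qquad\sum_r\kappa_r\le3\sqrt\Lambda\,.
\end{equation}

\begin{theorem}\label{thm:all}
There is an absolute constant $C$ with the following properties.

\textup{(a)} For every $m\in\mathcal M$, the sequence $G_j(m)+C$ is
attained by a forecaster from Theorem~\ref{thm:bound}.

\textup{(b)} Let $t_0\ge2\ln^2N$ and $B\ge0$. If $(g_j)$ is attainable
and $g_{j+1}\le g_j+B$ whenever $j+1<d$, then there is $m\in\mathcal M$
such that $g_j\ge G_j(m)-B-C$ for all~$j$.
\end{theorem}

The condition on $(g_j)$ in~(b) says that $e^{g_j}$ grows at most at a
polynomial rate in the horizon. Part~(b) rests on a lemma.
For finite $d$ and a probability vector $\pi=(\pi_0,\ldots,\pi_{d-1})$
with positive entries, write
$$
(\kappa\pi)_k=\sum_j\kappa_{k-j}\pi_j\,,\qquad
\Psi(\pi)=\sum_k\pi_k\ln\frac{\sqrt\Lambda\,(\kappa\pi)_k}{\pi_k}\,.
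$$
We also put $u_k=\sqrt{\Lambda/t_k}$.

\begin{lemma}\label{lem:adversary}
Let $d<\infty$, $t_0\ge2\Lambda^2$, and $\pi_{k+1}\ge\pi_k/2>0$ whenever
$k+1<d$. Then every attainable sequence satisfies
$\sum_k\pi_kg_k\ge\Psi(\pi)-C$.
\end{lemma}
\begin{proof}
We construct a random game in which a hidden expert $I$ has a hidden
advantage~$\lambda$. The game ends in a random interval $[t_J,t_{J+1}]$,
once $I$ has been identified. The index $J$ is disclosed gradually by
fair coin tosses, called the clock, and the experts bet on these tosses
that the game will go on. The winnings from these bets account for the
factor $(\kappa\pi)_k/\pi_k$ in~$\Psi$.

Let $I$ be uniform on $\{1,\ldots,N\}$ and independent of the clock
and~$\lambda$. Given the clock, with $J=k$, let $\lambda$ be uniform on
$[0.6u_k,0.7u_k]$; note that $\lambda\le1/2$. Define $\eta$ by
$\tanh\eta=\lambda$, so that $\eta\asymp u_J$.
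Choose the probabilities $\nu_k=\Prob(J=k)$ so that
\begin{equation}\label{eq:weights}
\E[\one_{J=k}/\eta]=\pi_k\,\E[1/\eta]\,.
\end{equation}
Then $\nu_j/\nu_k\asymp4^{k-j}\pi_j/\pi_k$.
Let $S_j=\Prob(J\ge j)$ for all integers~$j$, and $s_j=S_{j+1}/S_j$.
We have $s_j\ge c$ for $j<d-1$, and $s_{d-1}=0$.

The clock is defined as follows. Phase $j$ consists of the steps
$t_{j-1}<t\le t_j$, where $t_{-1}=0$.
Let $n_j=\lfloor t_j/3\rfloor\ge t_j/5$. The last $n_j$ steps of the phase
are \emph{clock steps}, and the $n_j$ steps before them are
\emph{test steps}. Take independent fair signs
$\epsilon_1,\ldots,\epsilon_{n_j}$, one for each clock step, and set
$$
q_0=s_j,\quad
\beta_r=\min\left(\frac1{\sqrt{n_j-r+1}},\frac{1-q_{r-1}}{q_{r-1}}\right),
\quad q_r=q_{r-1}(1+\beta_r\epsilon_r)\,,
$$
with $1/0=\infty$. Then $(q_r)$ is a martingale in $[0,1]$.
Given the signs, the phase is \emph{passed} with probability~$q_{n_j}$.
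Different phases are independent, and $J$ is the first phase not passed;
it has the required law. We also write $\epsilon_t,\beta_t,q_t$ for the
values belonging to step~$t$.

Next we define gains $x_{i,t}\in\{-1,1\}$ for $t\le t_{J+1}$.
At a clock step $t$ of a phase $j\le J$, let $\widehat\lambda_i$ be the
average gain of expert $i$ over the test steps of that phase, and let
$$
\rho_{i,t}=\begin{cases}
\beta_t/\max(\beta_t,\widehat\lambda_i)
 &\text{if }\widehat\lambda_i\le0.3u_j\text{ and }\beta_t>0,\\
0&\text{otherwise.}
\end{cases}
$$
At all other steps, $\rho_{i,t}$ and $\rho_{i,t}\epsilon_t$ are zero.
Under an auxiliary measure $\Prob_0$, given the clock, $\lambda$, $I$ and
the earlier gains, the gains $x_{i,t}$ are independent with means
$\rho_{i,t}\epsilon_t$. The actual measure $\Prob$ is obtained by
weighting the gains up to step $t$ with the density $M_{I,t}$, where
$$
M_{i,t}=\prod_{s\le t}\frac{1+\lambda x_{i,s}}{1+\lambda\rho_{i,s}\epsilon_s}\,.
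$$
This raises the conditional mean of $x_{I,t}$ by
$\lambda(1-\rho_{I,t}^2)/(1+\lambda\rho_{I,t}\epsilon_t)\in[0,2\lambda]$
and does not affect the other experts.

The gains are disclosed as they occur, and so are the signs and the
results of phases $0,\ldots,J$. After each step $t$ with
$t_J\le t<t_{J+1}$ we also ask questions. As long as some expert $i$ has
conditional probability at least $1/2$ of being $I$, given all that has
been disclosed, we take the least such $i$ and disclose whether $I=i$.
Let $\tau$ be the step of the first positive answer, or $t_{J+1}$ if
there is none. Let $\F_t$ be generated by everything disclosed before
step $t+1$, and $P_{i,t}=\Prob(I=i\mid\F_t)$.

Now take the loss $\ell(p,y)=\sum_ip_iy_i$ on the simplex, with
$y\in[0,1]^N$ and the vertices as experts. For $t\le\tau$ put
$$
\delta_{i,t}=\E[x_{i,t}\mid\F_{t-1}],\qquad
\tilde x_{i,t}=\frac{x_{i,t}-\delta_{i,t}}{1+|\delta_{i,t}|},\qquad
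y_{i,t}=\frac{1-\tilde x_{i,t}}2\,.
$$
The $\tilde x_{i,t}$ are martingale differences in $[-1,1]$, and
$|\tilde x_{i,t}-x_{i,t}|\le2|\delta_{i,t}|$. So every forecaster has
$\E\widehat L_\tau=\E\tau/2$. With
$\Delta=\E\sum_{t\le\tau}|\delta_{I,t}|$, attainability gives
$$
\E\sum_{t\le\tau}x_{I,t}-2\Delta\le2\E R_\tau
\le\E\sqrt{2\tau(\Lambda+g_J)}
\le\E\left[\frac{\Lambda+g_J}\eta+\frac{\eta\tau}2\right].
$$
Since $1+\lambda x=e^{\eta x}/\cosh\eta$ for $x=\pm1$,
$$
\eta\sum_{t\le\tau}x_{I,t}=\ln M_{I,\tau}+\Gamma+\tau\ln\cosh\eta\,,
\qquad\Gamma=\sum_{t\le t_J}\ln(1+\lambda\rho_{I,t}\epsilon_t)\,.
$$
Moreover, $\ln\cosh\eta\ge\eta^2/2-\eta^4/12$ and
$\tau\eta^4\le C\Lambda^2/t_0\le C$. Hence
\begin{equation}\label{eq:main}
\E[g_J/\eta]\ge
\E\bigl[(\ln M_{I,\tau}-\Lambda+\Gamma-C)/\eta\bigr]-2\Delta\,.
\end{equation}
With $\Theta=\Lambda+\ln\sqrt\Lambda$, we will show that
\begin{gather}
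\Delta\le C\,\E[1/\eta]\,,\label{eq:drift}\\
\E[(\Theta-\ln M_{I,\tau})_+\mid J=k]\le C\,,\label{eq:ident}\\
\E[\Gamma\mid J=k,\lambda]\ge
 \ln\frac{S_{k-D}}{S_k}-C\frac{S_k}{\nu_k}\,.\label{eq:bets}
\end{gather}

Let us prove~\eqref{eq:drift}, starting with the steps $t_J<t\le\tau$.
At such a step $P_{i,t-1}<1/2$ and
$\delta_{i,t}=\E[\lambda\one_{I=i}\mid\F_{t-1}]\ge0.6u_JP_{i,t-1}$. Also
$$
\E[(P_{i,t}-P_{i,t-1})x_{i,t}\mid\F_{t-1}]
=(1-P_{i,t-1})\delta_{i,t}\ge\delta_{i,t}/2\,.
$$
By the Cauchy--Schwarz inequality,
$$
\E[(P_{i,t}-P_{i,t-1})^2\mid\F_{t-1}]\ge0.15\,u_JP_{i,t-1}\delta_{i,t}\,.
$$
Sum over $i$ and $t$, conditionally on $\F_{t_J}$. The $P_{i,t}$ are
martingales with $\sum_iP_{i,t}^2\le1$, and
$\sum_iP_{i,t-1}\delta_{i,t}=\E[\,|\delta_{I,t}|\mid\F_{t-1}]$.
So these steps contribute at most $C\,\E[1/u_J]$ to~$\Delta$.

Now let $t$ be in phase $j$, and work on the event
$\{J\ge j\}\in\F_{t-1}$. No questions have been asked yet. We have
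\begin{equation}\label{eq:split}
\E[\,|\delta_{I,t}|\mid\F_{t-1}]\le
2\E[\lambda P_{I,t-1}\mid\F_{t-1}]
+\bigl|\E[\epsilon_t\mid\F_{t-1}]\bigr|\,,
\end{equation}
where the last term is present at clock steps only.
Under $\Prob_0$, given the clock, the experts are independent.
Each factor of $M_{i,t-1}$ has conditional mean $1$ and conditional
second moment
$$
1+\frac{\lambda^2(1-\rho_{i,s}^2)}{(1+\lambda\rho_{i,s}\epsilon_s)^2}
\le\frac1{1-\lambda^2}\le e^{4\lambda^2/3}\,.
$$
Put $Z=\frac1N\sum_iM_{i,t-1}$. Given the clock, for every fixed value
$\lambda\le0.7u_j$ we get
\begin{equation}\label{eq:second}
\E_0M_{i,t-1}^2\le N^{2/3}\,,\qquad\E_0|Z-1|\le N^{-1/6}\,.
\end{equation}
Consequently, given the clock and $\lambda$,
$$
\E P_{I,t-1}=\frac1N\E_0\sum_iM_{i,t-1}P_{i,t-1}
\le\frac1N\Bigl(\sum_i\E_0M_{i,t-1}^2\Bigr)^{1/2}\le N^{-1/6}\,.
$$
So the first term of~\eqref{eq:split}, summed over all $t\le t_J$,
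contributes at most
$2N^{-1/6}\E[\lambda t_J]\le C\Lambda N^{-1/6}\E[1/\eta]$.

For the second term, let $Z^+$ and $Z^-$ be the averages of $Z$ over the
laws of $\lambda$ given $J>j$ and given $J=j$, respectively
(put $Z^+=1$ if $j=d-1$). Under $\Prob_0$, given $\F_{t-1}$ and
$\epsilon_t$, phase $j$ is passed with probability~$q_t$. Therefore
$$
\E_0[\epsilon_tZ\mid\F_{t-1}]=q_{t-1}\beta_t\,(Z^+-Z^-)\,.
$$
Multiplying by the sign of $\E[\epsilon_t\mid\F_{t-1}]$ and
using~\eqref{eq:second}, we obtain
$$
\E\Bigl[\one_{J\ge j}\bigl|\E[\epsilon_t\mid\F_{t-1}]\bigr|\Bigr]
\le2N^{-1/6}S_j\,\E|q_t-q_{t-1}|\,.
$$
Since $(q_r)$ is a martingale in $[0,1]$, we have
$\sum_r\E|q_r-q_{r-1}|\le\sqrt{n_j}$. So the total contribution of the
second term is at most
$$
2N^{-1/6}\sum_{j\ge0}S_j\sqrt{t_j}\le CN^{-1/6}\E\sqrt{t_J}
\le C\sqrt\Lambda N^{-1/6}\E[1/\eta]\,.
$$
As $\Lambda N^{-1/6}\le C$, this proves~\eqref{eq:drift}.

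Let us prove~\eqref{eq:ident}. We condition on $J=k$, and
$\widehat\lambda_i$ refers to phase~$k$. Let $\sigma_r$ and $i_r$ be the
step and the subject of the $r$-th question, if there is one, when all
earlier answers are negative. They are functions of the clock and the
gains, and $\sigma_r$ is a stopping time. Under $\Prob_0$ the pair
$(I,\lambda)$ is independent of the clock and the gains.
Hence, for an integer $v\ge1$,
\begin{multline*}
\Prob\bigl(I=i_r,\ M_{I,\sigma_r}\le e^{\Theta-v},\
 |\lambda-\widehat\lambda_I|\le v/\sqrt{n_k}\bigr)\\
\le e^{\Theta-v}\cdot\frac1N\cdot\frac{2v/\sqrt{n_k}}{0.1u_k}
\le45ve^{-v}\,.
\end{multline*}
More than $v$ questions are asked with probability at most $2^{-v}$.
By the Hoeffding inequality,
$\Prob(|\lambda-\widehat\lambda_I|>v/\sqrt{n_k})\le2e^{-v^2/2}$. Thus
$$
\Prob(\tau<t_{k+1},\ \ln M_{I,\tau}\le\Theta-v)
\le45v^2e^{-v}+2^{-v}+2e^{-v^2/2}\,,
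$$
which is summable in~$v$. For the case $\tau=t_{k+1}$ we use
$z_+\le e^{z/2}$ and
\begin{equation}\label{eq:sqrt}
\tfrac12\bigl(\sqrt{1+z}+\sqrt{1-z}\bigr)\le1-z^2/8\,,\qquad0\le z\le1\,.
\end{equation}
Applying~\eqref{eq:sqrt} to the $15t_k$ steps after $t_k$, we get
$$
\E(\Theta-\ln M_{I,t_{k+1}})_+\le e^{\Theta/2}\,\E_0M_{I,t_{k+1}}^{1/2}
\le e^{\Theta/2-15\cdot0.36\Lambda/8}\le1\,,
$$
because $\Theta\le1.2\Lambda$. This proves~\eqref{eq:ident}.

Let us prove~\eqref{eq:bets}. We condition on $J=k$ and $\lambda$.
Fix a phase $j\le k$, and write $n=n_j$ and
$\widehat\lambda=\widehat\lambda_I$. The part of $\Gamma$ that comes from
this phase is $\Gamma_j=\sum_{r=1}^n\ln(1+b_r\epsilon_r)$, where
$b_r\in[0,\lambda]$ is the value of $\lambda\rho_{I,t}$ at the $r$-th
clock step. Put $A=n\lambda^2\asymp16^{j-k+D}$. The estimate
$\widehat\lambda$ is independent of the clock, and
$$
\E(\widehat\lambda-\lambda)^2\le\frac1n\,,\qquad
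\Prob(\widehat\lambda\le\lambda/2)\le e^{-A/8}\,,\qquad
\Gamma_j\ge\sum_rb_r\epsilon_r-A\,.
$$

If $j=k$, then all $b_r$ vanish unless
$\widehat\lambda\le0.3u_k\le\lambda/2$. For fixed $\widehat\lambda$ and
fair signs, $\sum_rb_r\epsilon_r$ has second moment at most~$A$.
The signs are now conditioned on the phase not being passed, an event of
probability $\nu_k/S_k$. Hence
$$
\E\Gamma_k\ge-e^{-A/8}\bigl(\sqrt A\,S_k/\nu_k+A\bigr)\ge-CS_k/\nu_k\,.
$$

If $j<k$, then the phase is passed. Its signs have density $q_n/s_j$ with
respect to fair signs, so $\epsilon_r$ has conditional mean
$\beta_r\ge0$. In particular $\E\Gamma_j\ge-A$, and the phases $j<k-D$
together contribute at least~$-C$.

It remains to treat $k-D\le j<k$, where $A\ge c$.
Let $V_r=q_r^{-1/2}\one_{q_r<1}$. Given the earlier signs, the
expectation of $V_r$ is at most
$\bigl(1-\frac1{8(n-r+1)}\bigr)V_{r-1}$. When $\beta_r=(n-r+1)^{-1/2}$,
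this follows from~\eqref{eq:sqrt}. Otherwise $\epsilon_r=1$ gives
$q_r=1$, and the expectation is at most $V_{r-1}/2$.
As $s_j\ge c$, it follows that
$$
\E V_r\le C\Bigl(\frac{n-r+1}n\Bigr)^{1/8},\qquad
\E\beta_r^2\le\frac{\E V_{r-1}}{n-r+1}\le\frac{C}{n^{1/8}(n-r+1)^{7/8}}\,.
$$
Since $\beta_r>\lambda/2$ requires $n-r+1<4/\lambda^2$, and
$\ln(1/q_n)\le V_n$, we get
$$
\E\sum_r\beta_r^2\le C,\quad
\E\sum_r\beta_r^2\one_{\beta_r>\lambda/2}\le CA^{-1/8},\quad
\E\ln\frac1{q_n}\le CA^{-1/8}.
$$
We claim that
$$
(\beta_r-b_r)^2\le\frac{4\beta_r^2(\widehat\lambda-\lambda)^2}{\lambda^2}
+\beta_r^2\one_{\beta_r>\lambda/2}
+\lambda^2\one_{\widehat\lambda<\lambda/2}\,.
$$
If $\widehat\lambda<\lambda/2$, use
$(\beta_r-b_r)^2\le\beta_r^2+\lambda^2$.
If $\widehat\lambda>0.3u_j$, then $b_r=0$, and
$\widehat\lambda>3\lambda/2$ because $\lambda\le0.175u_j$.
In the remaining case, either $b_r=\beta_r\lambda/\widehat\lambda$ and
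the first term suffices, or $\beta_r>\widehat\lambda\ge\lambda/2$,
$b_r=\lambda$ and the second term suffices. So the claim holds, and
$$
\E\sum_r(\beta_r-b_r)^2\le C/A+CA^{-1/8}+Ae^{-A/8}\le CA^{-1/8}\,.
$$
The conditional mean of $\ln(1+\beta_r\epsilon_r)-\ln(1+b_r\epsilon_r)$
is a Kullback--Leibler divergence. It does not exceed the corresponding
$\chi^2$-divergence
$(\beta_r-b_r)^2/(1-b_r^2)\le\frac43(\beta_r-b_r)^2$. Therefore
$$
\E\Gamma_j\ge\E\ln(q_n/s_j)-CA^{-1/8}\ge\ln(1/s_j)-CA^{-1/8}\,.
$$
The error terms decrease geometrically in $j$, and summation
gives~\eqref{eq:bets}.

Substitute \eqref{eq:drift}--\eqref{eq:bets} into~\eqref{eq:main}.
By~\eqref{eq:weights} and $\ln(S_k/\nu_k)\le S_k/\nu_k$,
$$
\sum_k\pi_kg_k\ge\sum_k\pi_k\ln\frac{\sqrt\Lambda\,S_{k-D}}{\nu_k}
-C\sum_k\pi_k\frac{S_k}{\nu_k}\,.
$$
The last sum is at most $C\sum_k\sum_{j\ge k}4^{k-j}\pi_j\le C$. Finally,
$$
\pi_k\frac{S_{k-D}}{\nu_k}\ge c\sum_{j\ge k-D}4^{k-j}\pi_j
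\ge c\,(\kappa\pi)_k\,,
$$
since for $j<k-D$ we have
$\kappa_{k-j}\pi_j\le2^{-(k-D-j)}4^D\pi_{k-D}$
by~\eqref{eq:kappa} and the assumption on~$\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
(a) Let $\mu$ have the density
$\sum_k\frac{m_k}{180u_k}\one_{[u_k/2,\,5u_k]}$.
Fix $j$ and $n\in[t_j,t_{j+1}]$, and put
$$
h=\Lambda+\ln\frac{\sqrt\Lambda}{m_j}\,,\qquad
z=\sum_k\kappa_{k-j}m_k\,,\qquad
x^*=\sqrt{\frac{nh}2}+\frac{17}{u_j}\,.
$$
Then $\Lambda\le h\le2\Lambda$ and $z\le3\sqrt\Lambda$.
The interval of length $1/\sqrt n$ with left end $\sqrt{8h/n}$ lies in
$[u_j/2,5u_j]$, so its measure is at least $m_j/(720\sqrt\Lambda)$.
On this interval $\eta x^*-\eta^2n/8\ge h+8$ and
$\sinh(\eta x^*)\ge e^{\eta x^*}/4$. Hence
$$
\int e^{-\eta^2n/8}\sinh(\eta x^*)\,\mu(d\eta)\ge\frac{e^8N}{2880}\ge N\,.
$$
So the concave function in braces in~\eqref{eq:bound} attains its maximum
on $[0,x^*]$, and this maximum is at most~$x^*$.
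On $[u_k/2,5u_k]$ the last integrand in~\eqref{eq:bound} is at most
$\min(1/\eta,\eta n/8)\le10\kappa_{k-j}/u_j$, so the last integral is at
most $z/(4u_j)$. Thus
$$
R_n\le\sqrt{\frac{nh}2}+\Bigl(17+\frac z4\Bigr)\sqrt{\frac n\Lambda}
\le\sqrt{\frac n2\,(h+z+C)}\,,
$$
where the second inequality is checked by squaring.
Since $h+z=\Lambda+G_j(m)$, this proves~(a).

(b) First let $d<\infty$, and let $\pi$ be any positive probability
vector. Let $U$ have law $\pi$, let $T$ be independent of $U$ with
$\Prob(T=r)=2^{-r-1}$ for $r\ge0$, and let $\pi'$ be the law of
$U'=\min(U+T,d-1)$. Lemma~\ref{lem:adversary} applies to $\pi'$, and
$\E(U'-U)\le1$. Hence
$$
\sum_k\pi_kg_k\ge\sum_k\pi'_kg_k-B\ge\Psi(\pi')-B-C\,.
$$
From $\pi'\ge\pi/2$ and $\kappa_{r+1}\ge\kappa_r/4$ we get
$(\kappa\pi')_{U'}\ge\frac12\,4^{U-U'}(\kappa\pi)_U$.
The entropy of $U$ exceeds that of $U'$ by at most the entropy of $U'-U$.
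The latter is at most $2\ln2$, as for any nonnegative integer variable
with mean at most~$1$. These two facts give $\Psi(\pi')\ge\Psi(\pi)-C$.

The numbers $m_k=\max\bigl(\Lambda^{-1/2},\pi_k/(\kappa\pi)_k\bigr)$
form a point of $\mathcal M$, because $\kappa_0=1$. By~\eqref{eq:kappa},
$$
\sum_j\pi_jG_j(m)=
\sum_k\Bigl(\pi_k\ln\frac{\sqrt\Lambda}{m_k}+m_k(\kappa\pi)_k\Bigr)
\le\Psi(\pi)+4\,.
$$
Thus $\min_{m\in\mathcal M}\sum_j\pi_j(G_j(m)-g_j)\le B+C$ for every
positive $\pi$, and by continuity for every probability vector.
The functions $G_j$ are convex and continuous on $\mathcal M$, so the
minimax theorem provides one $m$ with $G_j(m)-g_j\le B+C$ for all~$j$.

For $d=\infty$, apply this to every finite initial segment, pass to a
coordinatewise convergent subsequence of the resulting vectors, and use
Fatou's lemma.
\end{proof}

Suppose now that the horizon is only known to lie between $t_0$ and
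$16^dt_0$. Let $g^*$ be the infimum of those $g$ for which the constant
sequence $g_j=g$ is attainable. Write $\ln_+^{(k)}$ for the $k$-th
iterate of $x\mapsto\ln\max(x,1)$.

\begin{corollary}\label{cor:window}
Let $t_0\ge2\ln^2N$. If $d\le D$, then
$$
g^*=\tfrac12\ln\ln N+\ln(4^d/d)+O(1)\,.
$$
If $kD<d\le(k+1)D$ for an integer $k\ge1$, and $r=(k+1)D-d+1$, then
$$
g^*=\ln\ln N-\ln_+^{(k)}(r+\ln D)+O(1)\,.
$$
If $d=\infty$, then $g^*=\ln\ln N+O(1)$.
\end{corollary}
\begin{proof}
Let $d<\infty$ and $z_j=\sum_l\kappa_{l-j}m_l$.
By Theorem~\ref{thm:all}, $g^*=\ln\sqrt\Lambda+\gamma+O(1)$, where
$\gamma=\min_{m\in\mathcal M}\max_j(z_j-\ln m_j)$.
The choice $m_j=\Lambda^{-1/2}$ gives
\begin{equation}\label{eq:crude}
\gamma\le\ln\sqrt\Lambda+3\le CD\,.
\end{equation}
For the optimal $m$ and all $j,l$ we have
\begin{equation}\label{eq:nec}
\gamma\ge z_j\ge\kappa_{l-j}e^{z_l-\gamma}\,.
\end{equation}
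In the other direction, $\gamma\le\gamma'+3$ whenever some reals $x_j$
satisfy
\begin{equation}\label{eq:suff}
e^{-\gamma'}\sum_l\kappa_{l-j}e^{x_l}\le x_j\qquad\text{for all }j\,.
\end{equation}
Indeed, take $m_l=e^{x_l-\gamma'}$. Lowering the entries above $1$ to $1$
increases none of the values $z_j-\ln m_j$, and raising the entries below
$\Lambda^{-1/2}$ to $\Lambda^{-1/2}$ adds at most~$3$.

Let $d\le D$. Then~\eqref{eq:nec} with $j=0$, $l=d-1$ gives
$\gamma e^\gamma\ge4^{d-1}$, whence $\gamma\ge\ln(4^d/d)-C$.
For $x_l=d4^{-l}$, separating the terms with $4^l<d$, we find
$\sum_l4^le^{x_l}\le2de^d+e\,4^d\le C4^d$.
So~\eqref{eq:suff} holds with $e^{\gamma'}=C4^d/d$.

Let $kD<d\le(k+1)D$, and put $W=4^{D-2}e^{-\gamma}$. If $W\ge1$, then
\eqref{eq:nec} and~\eqref{eq:kappa} give $z_{d-1-D}\ge W$ and
$z_{d-1-pD}\ge\exp(z_{d-1-(p-1)D})$ for $2\le p\le k$.
The last index reached is $d-1-kD=D-r$, and
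$CD\ge z_0\ge4^{-r}\exp(z_{D-r})$. Hence
$$
\ln W\le\ln_+^{(k)}z_{D-r}\le\ln_+^{(k)}(r+\ln D)+C\,.
$$
The resulting bound on $\ln W$ is trivial for $W<1$.
This proves the lower bound on~$g^*$.

For the upper bound, take $V\ge1$, and let $Y_0=0$,
$Y_{p+1}=Y_p+Ve^{Y_p}$,
$$
\chi_p(j)=\min(1,2^{d-1-j-pD})\,,\qquad
x_j=1+\sum_{p=1}^k(Y_p-Y_{p-1})\chi_p(j)\,.
$$
Telescoping, with $e^{y\chi}-1\le\chi e^y$ for $y\ge0$ and
$\chi\in[0,1]$, gives $e^{x_l}\le e\sum_{p=0}^ke^{Y_p}\chi_p(l)$.
Since $\chi_p(l)\le2^{|l-j-D|}\chi_{p+1}(j)$, we have
$\sum_l\kappa_{l-j}\chi_p(l)\le3\cdot4^D\chi_{p+1}(j)$.
So for $e^{\gamma'}=9\cdot4^D/V$ the left-hand side of~\eqref{eq:suff} is
at most
$$
\sum_{p=0}^k(Y_{p+1}-Y_p)\chi_{p+1}(j)\le x_j-1+Ve^{Y_k}2^{-r}
\le x_j-1+2^{3Y_k-r}\,.
$$
For $p\ge1$ we have $3Y_{p+1}\le6Y_pe^{Y_p}\le e^{3Y_p}$.
Hence $3Y_k\le r$ if we take $3V=\ln_+^{(k-1)}r$, and then
$$
\gamma\le\ln\sqrt\Lambda-\ln_+^{(k)}r+C\,.
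$$
If this choice would give $V<1$, the same bound follows
from~\eqref{eq:crude}. We used only $d-1\le(k+1)D-r$, so the bound also
holds with $(k+1,D)$ in place of $(k,r)$.
The better of these two bounds is the required one.

For $d=\infty$, the lower bound follows by letting $k\to\infty$, and the
upper bound is Theorem~\ref{thm:all}(a) with $m_j=\Lambda^{-1/2}$.
\end{proof}

Let us compare these results with the earlier ones. The bound
$\sqrt{n\ln N}$ of~\cite{Chernov,CZ} corresponds to $g=\ln N$.
Since $H(2\Lambda)\ge\frac43(N-1)+\frac23\Lambda>N$, the bound
$\sqrt{nh_N/2}$ is smaller for every $N\ge3$ and every~$n$.
(For $N=2$ the best constant was found in~\cite{HLPR}.)
Since $H(h)\ge(e^h-1-h)/(2h)$, it corresponds to $g\le\ln\ln N+C$,
in place of $O(\sqrt{\ln N\ln\ln N})$ in~\cite{Cai}.
According to~\cite{Cai}, no lower bound above $\sqrt{(n\ln N)/2}$ was
known for large~$N$.

Corollary~\ref{cor:window} shows how the term $\ln\ln N$ builds up.
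Half of it is already due when the horizon is known up to a factor
of~$16$. For $d=kD$, that is, for a factor of about $(\ln N)^k$, it gives
$$
g^*=\ln\ln N-\ln_+^{(k+2)}N+O(1)\,.
$$
Thus knowing the horizon up to a factor of $\ln N$ saves $\ln\ln\ln N$,
and each further factor of $\ln N$ replaces the saving by its logarithm.
We make no claim of optimality for ranges narrower than a factor
of~$16$, for horizons below $2\ln^2N$, or for sequences that violate the
growth condition, and the additive constants are not determined.

Several ingredients are borrowed. Integration of an exponential potential
over the learning rate was used in~\cite{CV,KvE}.
Weights given by finite differences of a potential appear
in~\cite{Schapire,HLPR}, and $1-H$ is the confluent hypergeometric
function used in~\cite{HLPR,HLP}. A hidden expert with a small advantage
is a standard device, see~\cite{ACFS}. Adversaries that choose when to
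stop were used for two experts in~\cite{LS,HLPR}.
The bets on the clock follow Kelly's rule~\cite{Kelly}, and stopping
once the hidden expert is identified is analogous to variable-length
coding with feedback~\cite{Burnashev}.

\end{document}
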